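# Sharp Approximation Thresholds for Scheduling Projects on Unrelated Crowd Workers with Random Contact Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a requester that outsources tasks to unrelated crowd workers and reaches each worker after a random contact delay. Earlier guarantees replace each delay by its mean, which is exact when tasks are counted separately. We ask what can be guaranteed when the tasks form projects of at most $d$ tasks and a project ends with its last result. Each task goes to one worker, and the objective is the expected total weighted completion time of the projects.

For independent exponential meeting times, we give a randomized polynomial-time algorithm with expected ratio $(\frac12+o(1))\ln\ln d$. We prove that the constant $\frac12$ is optimal unless NP = RP. Against the best online policy, the threshold is $(1\pm o(1))\ln\ln d$ under the same assumption. For a single project of $n$ tasks, the best ratio in time $N^c$, where $N$ is the input length, is asymptotic to $\ln\ln n/\ln c$ as first $n$ and then $c$ grow. This lower bound assumes the randomized Exponential Time Hypothesis. The offline results extend, with the corresponding thresholds, to scaled copies of any unbounded delay distribution with increasing failure rate.

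## 1 Introduction

Many crowdsourcing applications need a whole collection of results before any of them is useful. A survey of a district, for example, is ready only when every street has been measured. In a Mobile Social Network (MSN), the requester must meet a crowd worker once to hand over a task and again to collect its result, and both meetings occur at random times.

Chen [1] studied this setting for unrelated crowd workers. Task $j$ needs time $p_{ij}$ on worker $i$, and each of the two meetings is represented by its Expected Meeting Time (EMT) $\phi_i$. For the total weighted completion time of individual tasks, this substitution is exact by linearity of expectation, and Chen obtained the ratio 1.45.

The substitution fails for a *project*, by which we mean a set of tasks that is complete when its last result returns. Consider $d$ very short tasks and $d$ identical workers with exponential meeting times of mean 1. The best schedule in the EMT model uses all the workers and predicts completion at about time 2. Its true expected completion time is $(1+o(1))\ln d$, whereas a single worker would finish at about time 2. Each additional worker is one more worker to wait for.

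This paper asks how well projects can be scheduled when the delays are treated as random. We determine the answer asymptotically, including its leading constant. It is the factor by which waiting for $\ln d$ workers takes longer than waiting for one.

### 1.1 Related Work

The two-meeting model was used by Zhang *et al.* [3] and Chen [2] for identical workers and extended to unrelated workers in [1]. These works use expected meeting times, and [1] names stochastic contacts as a direction for further study. We know of no previous treatment of projects under random contact delays. Three lines of work on parallel machines are close to it.

- **Scheduling orders.** With deterministic delays, our problem is a case of order scheduling on unrelated machines with release dates. Correa, Skutella and Verschae [4] gave a 13.5-approximation; see [5] for recent developments. Applied to the mean delays, their algorithm has ratio $O(\log d)$ for exponential meeting times (Section 6). This is the best guarantee that we can derive directly from earlier results.

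- **Paying for machines.** Khuller, Li and Saha [6] approximate the makespan within 2 and the machine activation cost within $1+\ln n$. Deng, Li and Rabani [7] obtain a tight logarithmic ratio for generalized load balancing.

- **Random processing.** For the expected makespan with independent random job sizes, constant ratios are known on identical [8] and unrelated [9] machines. Crutchfield *et al.* [10] give a doubly logarithmic ratio when executions may fail. In our problem, one random delay is shared by all tasks of a worker.

### 1.2 Our Contributions

We state the results here for independent exponential meeting times. Tasks are never replicated.

- **A $(\frac12+o(1))\ln\ln d$-approximation (Theorem 3.3).** The algorithm is randomized and runs in polynomial time. Its ratio is exponentially smaller than the loss of the EMT model, and it does not depend on the number of workers or projects.

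- **A guarantee against online policies (Theorem 3.5).** The same schedule is within $(1+o(1))\ln\ln d$ of the best policy that reacts to the realized contacts.

- **Matching hardness (Theorem 4.1).** Neither leading constant can be improved in polynomial time unless NP = RP. This holds with unit weights and large fixed $d$.

- **A time–ratio trade-off for one project (Theorems 5.1 and 5.2).** With $m$ workers, time $m^kN^{O(1)}$ gives the ratio $O(1)+(1+o(1))\ln\ln n/\mu(k)$, where $\mu(k)\sim\ln k$. Under the randomized Exponential Time Hypothesis (ETH), for large fixed $k$, a better leading constant needs time $N^{\Omega(k)}$. Thus the expected makespan has a constant-factor approximation in quasi-polynomial time but, under this hypothesis, none in polynomial time.

The algorithm combines filtering [13], activation constraints and oversampling [6], and Shmoys–Tardos rounding [14]. The NP-hardness proof draws on Feige's partition systems [16] and on the use of Label Cover to force congestion [17]. The set cover gap behind Theorem 5.2 is of the kind recently proved by Guruswami and Ren [11] and by Lin and Zheng [12]. We prove the variant that we need and do not claim that gap as new.

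**Table 1. Comparison with closely related work**

| | Chen [1] | Correa *et al.* [4] | This paper |
|---|---|---|---|
| Project size | 1 | Arbitrary | Arbitrary |
| Delays | Expected values | Deterministic | Random |
| Ratio for exponential meeting times | 1.45 | $O(\log d)$, using means | $(\frac12+o(1))\ln\ln d$, tight |
| Ratio to the best online policy | – | – | $(1+o(1))\ln\ln d$, tight |

### 1.3 Organization

Section 2 defines the model. Section 3 gives the algorithm and its online guarantee, and Section 4 gives the matching lower bounds. Section 5 treats a single project. Section 6 discusses the role of the delay distribution, and Section 7 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

There is a set $\mathcal M$ of $m$ workers and a set $\mathcal J$ of $n$ tasks, with service times $p_{ij}\ge0$ and expected meeting times $\phi_i>0$. The tasks are partitioned into a set $\mathcal G$ of projects. Project $g$ has weight $w_g\ge0$ and at most $d$ tasks. The input length is $N$.

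The total contact delay of worker $i$ is $X_i=\phi_iZ_i$, where the $Z_i$ are independent copies of a fixed positive random variable $Z$ of mean 2. For exponential meeting times, $Z$ is the sum of two independent unit exponentials, so $\Pr[Z>z]=(1+z)e^{-z}$.

A schedule gives each task $j$ a worker $\sigma(j)$ and orders the tasks of each worker. Let $P_j$ be the total service time of $j$ and its predecessors. Then
$$C_g=\max_{j\in g}\,(X_{\sigma(j)}+P_j),\qquad WCT=\sum_g w_gE[C_g].$$
The minimum cost is $WCT_{OPT}$. For $d=1$ this is the offline problem of [1], and for one project it is the expected makespan.

**Definition 1 (Team).** The *team* $S_g$ is the set of workers that receive a task of $g$. For $S\subseteq\mathcal M$, let $D(S)=E[\max_{i\in S}X_i]$, with $D(\emptyset)=0$. The *excess* of worker $i$ over time $t$ is $\psi_i(t)=E[(X_i-t)^+]$.

**Definition 2 (IFR delays).** The delays are *IFR* if $R(z)=-\ln\Pr[Z>z]$ is finite and convex on $[0,\infty)$. That is, $Z$ has increasing failure rate and unbounded support.

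Exponential meeting times give IFR delays, since $R(z)=z-\ln(1+z)$. For IFR delays and $x>1$, define $q(x)$ by $\Pr[Z>q(x)]=1/x$. For any delays, let $\mu(r)=E[\max\{Z_1,\dots,Z_r\}]$. For exponential meeting times, $q(x)\sim\ln x$.

**Fact 2.1.** *For IFR delays:*

- *(a) $q$ is increasing and unbounded. As $x\to\infty$, $q(x)=O(\ln x)$ and $q(x^{1+o(1)})\sim q(x)$.*
- *(b) $\psi_i(t+\phi_iq(x))\le\psi_i(t)/x$ for all $t\ge0$.*
- *(c) $\mu(r)\sim q(r)$ as $r\to\infty$.*

The next lemma is a standard bound on expected maxima; compare [8].

**Lemma 2.2.** *For any delay distribution and $t\ge0$, we have $D(S)\le t+\sum_{i\in S}\psi_i(t)$. If $t\ge2D(S)$, then $\sum_{i\in S}\psi_i(t)\le t$.*

Ratios and running times of randomized algorithms are in expectation. We treat $\psi_i$ and $q$ as exactly computable. Polynomial precision is enough: rounding $\psi_i(t)$ down to a multiple of $t/m$ changes a sum over the workers by at most $t$, and $q$ may be rounded up to an integer. This affects only the lower-order terms of our ratios.

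## 3 Randomized Approximation Algorithm with Team Selection

This section presents the *Randomized Project Scheduling* (RPS) algorithm. For a parameter $\epsilon\in(0,1]$, put
$$\kappa=4/\epsilon,\qquad K=\lceil8\ln(4d)\rceil,\qquad Q=q(4K).$$
Let $\phi_{min}=\min_i\phi_i$ and $\tau_\ell=2^\ell\phi_{min}$ for $\ell=0,\dots,L$. Here $L$ is the least index with $\tau_L\ge2(\sum_i2\phi_i+\sum_j\max_ip_{ij})$.

We use an interval-indexed LP in the manner of [18, 4]. The variable $x_{ij\ell}$ says that task $j$ goes to worker $i$ and that its project has deadline $\tau_\ell$. Write $\xi_{ij\ell}=\sum_{\ell'\le\ell}x_{ij\ell'}$. The variable $y_{ig\ell}$ says that $i\in S_g$ and that the deadline of $g$ is at most $\tau_\ell$.

$$
\begin{aligned}
\min\quad&\sum_gw_g\big(16\kappa^2U_g+(1+\epsilon)QV_g\big)&&&&(1)\\
\text{s.t.}\quad&\sum_{i,\ell}x_{ij\ell}=1&&\forall j&&(1a)\\
&U_g\ge\sum_{i,\ell}\tau_\ell x_{ij\ell},\qquad V_g\ge\sum_{i,\ell}\phi_ix_{ij\ell}&&\forall g,\ j\in g&&(1b)\\
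&\sum_jp_{ij}\xi_{ij\ell}\le\tau_\ell&&\forall i,\ell&&(1c)\\
&\xi_{ij\ell}\le y_{ig\ell}\le1&&\forall i,\ell,g,\ j\in g&&(1d)\\
&\sum_{j\in g}p_{ij}\xi_{ij\ell}\le\tau_\ell\,y_{ig\ell}&&\forall i,\ell,g&&(1e)\\
&\sum_i\psi_i(\tau_\ell)\,y_{ig\ell}\le\tau_\ell&&\forall\ell,g&&(1f)\\
&x_{ij\ell}\ge0,\qquad x_{ij\ell}=0\text{ if }p_{ij}>\tau_\ell&&\forall i,j,\ell&&(1g)
\end{aligned}
$$

The variable $U_g$ measures the deadline of $g$, and $V_g$ measures the largest EMT in its team. Constraint (1f) limits the total excess of the team over the deadline.

**Lemma 3.1.** *For any delay distribution, every schedule yields a feasible solution of (1) with $U_g\le4E[C_g]$ and $V_g\le\frac12E[C_g]$ for all $g$.*

We use the following form of *Shmoys–Tardos rounding* [14, 15]. Given a fractional assignment $\hat x$, one can sample in polynomial time an assignment with $\Pr[\sigma(j)=i]=\hat x_{ij}$ in which the load of each worker $i$ is always at most $\sum_jp_{ij}\hat x_{ij}+\max\{p_{ij}:\hat x_{ij}>0\}$.

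**Algorithm 1. The RPS Algorithm**

1. Solve LP (1).
2. For each project $g$, let $\ell_g$ be the largest index with $\tau_{\ell_g}\le\kappa U_g$. Set $T_g=\kappa\tau_{\ell_g}$ and $\bar y_{ig}=\kappa y_{ig\ell_g}$.
3. For each $j\in g$, keep only the values $x_{ij\ell}$ with $\ell\le\ell_g$ and $\phi_i\le(1+\epsilon)V_g$. Sum them over $\ell$ and normalize, obtaining $\bar x_{ij}$ with $\sum_i\bar x_{ij}=1$.
4. Independently for each project $g$, draw independent bits $I_{ig}$ with means $\pi_{ig}=\min\{1,K\bar y_{ig}\}$. Set $x'_{ij}=I_{ig}\bar x_{ij}/\pi_{ig}$ for $j\in g$, where $0/0=0$. Redraw the bits of $g$ until
$$\sum_ix'_{ij}\ge\tfrac12\ \text{ for all }j\in g\qquad\text{and}\qquad\sum_i\psi_i(T_g)I_{ig}\le4KT_g.$$
5. Set $\hat x_{ij}=x'_{ij}/\sum_{i'}x'_{i'j}$. For each $\ell$, apply Shmoys–Tardos rounding to the tasks of the projects with $\ell_g=\ell$.
6. On each worker, process the tasks in non-decreasing order of $\ell_g$.

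**Lemma 3.2.** *For any delay distribution and any feasible solution of (1), Steps 2–6 run in polynomial time. For each project $g$, we have $T_g\le\kappa^2U_g$, and:*

- *(i) $E[\max_{j\in g}P_j]\le14T_g$;*
- *(ii) in every outcome, $\sum_{i\in S_g}\psi_i(T_g)\le4KT_g$;*
- *(iii) in every outcome, $\phi_i\le(1+\epsilon)V_g$ for all $i\in S_g$.*

The rounding loses a constant factor in the loads and a factor $4K=O(\log d)$ in the excess. By Fact 2.1(b), the second loss is absorbed by waiting $Q$ further EMTs. Only $V_g$ is multiplied by $Q$, which is what makes the leading constant sharp.

**Theorem 3.3.** *For IFR delays, RPS has expected approximation ratio at most $1024/\epsilon^2+(1+\epsilon)Q/2$. With $\epsilon=1/\lceil Q^{1/3}\rceil$, this is $(\frac12+o(1))\,q(\ln d)$ as $d\to\infty$. For exponential meeting times, it is $(\frac12+o(1))\ln\ln d$.*

The proofs are given in Appendix B.

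### 3.1 Online Project Scheduling

Suppose that the contacts with the workers form independent Poisson processes of rates $1/\phi_i$. An *online policy* observes past contacts and may hand unassigned tasks to a worker whenever it meets that worker. Every task is handed over exactly once and is processed without preemption. Its result returns at the first later contact at which it is finished.

Let $WCT_{ON}$ be the infimum of the expected cost over all such policies, with no limit on computation. Unlike the omniscient benchmark of [1], these policies do not know future contacts.

A policy may choose its teams adaptively, but it cannot foresee the gap that follows a hand-over. This gives the following inequality.

**Lemma 3.4.** *For Poisson contacts, every online policy, project $g$ and $t>0$ satisfy*
$$E\Big[\mathbf 1\{C_g\le t\}\prod_{i\in S_g}\big(1-e^{-t/\phi_i}\big)^{-1}\Big]\le1.$$

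The lemma implies (1f), so LP (1) also relaxes the online problem.

**Theorem 3.5.** *For Poisson contacts, compute the RPS schedule and give each worker its tasks at its first contact. The expected cost is at most $(1280/\epsilon^2+(1+\epsilon)Q)\,WCT_{ON}$. With $\epsilon$ as in Theorem 3.3, the ratio is $(1+o(1))\ln\ln d$.*

The proofs are given in Appendix B.

## 4 Hardness of Approximation with Bounded Project Size

This section shows that both leading constants are optimal. A *polynomial-time policy* reads contact times to polynomial precision and spends polynomial time on each contact.

**Theorem 4.1.** *Fix $\epsilon>0$. The following hold even with unit weights.*

- *(a) For every IFR delay distribution and every sufficiently large fixed $d$, it is NP-hard to approximate $WCT_{OPT}$ within $(\frac12-\epsilon)\,q(\ln d)$.*
- *(b) For Poisson contacts and every sufficiently large fixed $d$, it is NP-hard to approximate $WCT_{ON}$ within $(1-\epsilon)\ln\ln d$.*

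*Unless NP = RP, no randomized polynomial-time algorithm attains the ratio in (a), and no randomized polynomial-time policy attains the ratio in (b).*

For fixed $d$, the possible teams of one project can be enumerated, so the hardness must come from competition between projects. In our reduction, each project has its own slow workers, which are met rarely, and the projects share fast workers, which are met often. In a yes-instance, each project needs one slow worker and each fast worker receives at most one task. In a no-instance, almost every project either uses $(\ln d)^{1-o(1)}$ slow workers or waits a long time for processing. The proof is given in Appendix C.

## 5 Approximation Algorithm for a Single Project

With one project, a better ratio is possible by guessing the $k$ slowest members of the optimal team. The remaining members then have EMT at most $WCT_{OPT}/\mu(k)$. The *Enumerative Project Scheduling* (EPS) algorithm does this. Here $d=n$, and we omit the index $g$.

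**Algorithm 2. The EPS Algorithm**

1. For each $H\subseteq\mathcal M$ with $1\le|H|\le k$:
   - Set $\varphi_H=\min_{i\in H}\phi_i$ if $|H|=k$, and $\varphi_H=0$ otherwise.
   - Restrict the instance to the workers $H\cup\{i:\phi_i\le\varphi_H\}$. Minimize $U$ subject to (1a)–(1g), and call the optimum $U_H$.
   - Let $t_H$ be the least $t\in\{2^\ell\phi_{min}:\ell\ge0\}$ with $\sum_{i\in H}\psi_i(t)\le t$.
2. Choose $H$ to minimize $2t_H+256U_H+Q\varphi_H$.
3. Round its LP solution by Steps 2–6 of RPS with $\epsilon=1$.

**Theorem 5.1.** *For IFR delays, one project and any $k\ge1$, EPS runs in time $m^kN^{O(1)}$. Its expected ratio is at most $1032+Q/\mu(k)$, where $Q\sim q(\ln n)$.*

Taking $k=\lceil\ln n\rceil$ gives a constant ratio in quasi-polynomial time.

For the lower bound we use randomized ETH in its clause form [21]: for some $s>0$, no bounded-error randomized algorithm decides 3-SAT with $M$ clauses in time $O(2^{sM})$.

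**Theorem 5.2.** *Assume randomized ETH and IFR delays. There are constants $c_0>0$ and $k_0$ such that the following holds for all fixed $k\ge k_0$ and $\epsilon>0$. No algorithm with running time $O(N^{c_0k})$ has expected ratio at most $(1-\epsilon)\,q(\ln n)/\mu(k)$ on all single-project instances with sufficiently large $n$.*

For a time budget $N^c$, apply Theorem 5.1 with $k=c-O(1)$ and Theorem 5.2 with $k=\lceil c/c_0\rceil$. For exponential meeting times, both choices have $\mu(k)\sim\ln c$. The best coefficient of $\ln\ln n$ is therefore asymptotic to $1/\ln c$ as $c\to\infty$. The proofs are given in Appendix D.

## 6 Results and Discussion

**The loss from using means.** For a given schedule, let $\tilde C_g=\max_{j\in g}(2\phi_{\sigma(j)}+P_j)$ be the completion time predicted by the EMT model. Jensen's inequality and $D(S_g)\le\mu(d)\max_{i\in S_g}\phi_i$ give
$$\tilde C_g\le E[C_g]\le\big(1+\mu(d)/2\big)\tilde C_g .$$
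Hence the algorithm of [4], with release dates $2\phi_i$, has ratio $O(\mu(d))$. The example of Section 1 shows that even an exact optimum of the EMT model can lose a factor arbitrarily close to $\mu(d)/2$. For IFR delays, RPS replaces $d$ by $\ln d$ in this expression.

**Heavy tails.** Some assumption on the tail is needed for a doubly logarithmic ratio. The same rounding determines the order of the single-project threshold for power laws.

**Theorem 6.1.** *Suppose that $\Pr[Z>z]=\Theta((1+z)^{-\alpha})$ for a fixed $\alpha>1$. There is a randomized polynomial-time $O((\ln 4d)^{1/\alpha})$-approximation. For one project, no randomized polynomial-time algorithm has ratio $o((\ln n)^{1/\alpha})$ unless NP = RP.*

The proof is given in Appendix E.

## 7 Concluding Remarks

Scheduling unrelated crowd workers has a constant-factor approximation when the delays are deterministic, and also when every project is a single task. We showed that this fails when random delays and projects are combined, unless NP = RP. For exponential meeting times, the threshold is asymptotically $\frac12\ln\ln d$ offline and $\ln\ln d$ online. For one project, under randomized ETH, it depends on the degree of the polynomial running time.

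These results have three limitations. They are asymptotic, and our additive constants are large; for $d=1$, the algorithms of [1] have much better ratios. The delays are independent and differ only by scaling. Finally, tasks are not replicated, and we have not studied how replication would change the thresholds.

## Appendix A. Proofs for Section 2

**Proof of Fact 2.1.** The function $R$ is convex and continuous, has $R(0)=0$, and tends to infinity. It is strictly increasing where it is positive. Hence $q(x)=R^{-1}(\ln x)$ is well defined, increasing and unbounded.

For $0<\theta\le1$, convexity gives $R(\theta z)\le\theta R(z)$. Thus $\theta q(x)\le q(x^\theta)\le q(x)$, which proves (a).

Convexity also gives $R(z+q(x))\ge R(z)+\ln x$. Substituting this into $\psi_i(t)=\int_t^\infty e^{-R(s/\phi_i)}ds$ proves (b).

By (b) with $t=0$, we have $\mu(r)\le q(r)+rE[(Z-q(r))^+]\le q(r)+2$. For fixed $\theta<1$, the maximum of $r$ copies of $Z$ exceeds $q(r^\theta)\ge\theta q(r)$ with probability $1-(1-r^{-\theta})^r\to1$. This proves (c). ∎

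**Proof of Lemma 2.2.** The first claim follows from $\max_{i\in S}X_i\le t+\sum_{i\in S}(X_i-t)^+$.

Let $t\ge2D(S)$. For each $i\in S$, Markov's inequality shows that all other delays in $S$ are at most $t$ with probability at least $\frac12$. The events "$X_i$ is the only delay above $t$" are disjoint. By independence,
$$D(S)\ge\tfrac12\sum_{i\in S}E[X_i\mathbf 1\{X_i>t\}]\ge\tfrac12\sum_{i\in S}\psi_i(t).\qquad∎$$

## Appendix B. Proofs for Section 3

### B.1 The Offline Guarantee

**Proof of Lemma 3.1.** Let the level $\ell(g)$ be the least index with $\tau_{\ell(g)}\ge2E[C_g]$. It exists by the choice of $L$. Since $E[C_g]\ge2\phi_{min}$, we have $\tau_{\ell(g)}\le4E[C_g]$.

Set $x_{\sigma(j),j,\ell(g)}=1$ for $j\in g$. Set $y_{ig\ell}=1$ for $i\in S_g$ and $\ell\ge\ell(g)$, and let all other $x$ and $y$ be zero. Take $U_g=\tau_{\ell(g)}$ and $V_g=\max_{i\in S_g}\phi_i\le\frac12E[C_g]$.

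Constraints (1a), (1b) and (1d) are immediate. Every task of level at most $\ell$ has $P_j\le\tau_\ell$, so these tasks have total service time at most $\tau_\ell$ on each worker. This gives (1c), (1e) and (1g). For $\ell\ge\ell(g)$ we have $\tau_\ell\ge2D(S_g)$, so Lemma 2.2 gives (1f). ∎

**Proof of Lemma 3.2.**

*Step 1 (filtering).* The index $\ell_g$ exists because $U_g\ge\tau_0$, and $T_g\le\kappa^2U_g$ by definition. By (1b) and Markov's inequality, each task keeps mass at least
$$1-\frac1{1+\epsilon}-\frac1\kappa\ge\frac1\kappa.$$
Hence $\bar x_{ij}\le\kappa\xi_{ij\ell_g}$ for $j\in g$. Constraints (1c)–(1f) now give
$$\bar x_{ij}\le\bar y_{ig},\qquad\sum_{j\in g}p_{ij}\bar x_{ij}\le T_g\bar y_{ig},\qquad\sum_i\psi_i(T_g)\bar y_{ig}\le T_g,\tag{2}$$
$$\sum_{g':\,\ell_{g'}\le\ell_g}\ \sum_{j\in g'}p_{ij}\bar x_{ij}\le T_g.\tag{3}$$
By (1g), $p_{ij}\le T_g$ whenever $\bar x_{ij}>0$.

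*Step 2 (sampling).* Consider one draw of the bits of $g$. For $j\in g$, the sum $\sum_ix'_{ij}$ has mean 1. By (2), its terms with $\pi_{ig}<1$ lie in $[0,1/K]$. Its other terms are constants and can be split into constants of size at most $1/K$. The Chernoff bound gives
$$\Pr\Big[\sum_ix'_{ij}<\tfrac12\Big]\le e^{-K/8}\le\frac1{4d}.$$
By (2) and Markov's inequality, the excess condition fails with probability at most $\frac14$. A draw is therefore accepted with probability at least $\frac12$, which bounds the running time.

The accepted bits of different projects are independent, and they satisfy $\Pr[I_{ig}=1]\le2\pi_{ig}$. A task $j\in g$ goes to $i$ only if $I_{ig}=1$ and $\bar x_{ij}>0$. This proves (ii) and (iii).

*Step 3 (loads).* Fix $g$ and write $T=T_g$. Define
$$\beta_{ig'}=\frac{\sum_{j\in g'}p_{ij}\bar x_{ij}}{\pi_{ig'}},\qquad\Lambda_i=\sum_{g'\ne g:\ \ell_{g'}\le\ell_g}I_{ig'}\beta_{ig'}.$$
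Let $\ell_{g'}\le\ell_g$. If $\pi_{ig'}<1$, then $\beta_{ig'}\le T/K$ by (2). If $\pi_{ig'}=1$, then $\beta_{ig'}\le T$ by (3).

We have $\hat x\le2x'$. Rounding level $\ell$ adds at most $\kappa\tau_\ell$ to a load, and these additions sum to at most $2T$ over $\ell\le\ell_g$. Therefore
$$P_j\le2(\Lambda_{\sigma(j)}+T)+2T\qquad(j\in g).\tag{4}$$

For a term of $\Lambda_i$, put $b=K\beta_{ig'}/T$. If $\pi_{ig'}<1$, then $b\le1$, and
$$E[e^{bI_{ig'}}]\le1+2\pi_{ig'}(e^b-1)\le e^{4\pi_{ig'}b}.$$
The final bound is trivial if $\pi_{ig'}=1$. Independence across projects and (3) give $E[e^{K\Lambda_i/T}]\le e^{4K}$.

Given all the bits, task $j\in g$ goes to $i$ with probability $\hat x_{ij}$. This value depends only on the bits of $g$, so it is independent of $\Lambda_i$. Hence
$$E\big[e^{K\Lambda_{\sigma(j)}/T}\big]=\sum_iE[\hat x_{ij}]\,E\big[e^{K\Lambda_i/T}\big]\le e^{4K}.$$
Summing over $j\in g$ and applying Jensen's inequality,
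$$E\Big[\max_{j\in g}\Lambda_{\sigma(j)}\Big]\le\frac TK\ln(de^{4K})\le5T.$$
With (4), this proves (i). ∎

**Proof of Theorem 3.3.** Let $S\subseteq S_g$, and suppose that $\phi_i\le\varphi$ for all $i\in S$. Lemma 2.2, Fact 2.1(b) and Lemma 3.2(ii) give
$$D(S)\le T_g+Q\varphi+\sum_{i\in S}\frac{\psi_i(T_g)}{4K}\le2T_g+Q\varphi.\tag{5}$$
Now $C_g\le\max_{j\in g}P_j+\max_{i\in S_g}X_i$, and the delays are independent of the algorithm's choices. By Lemma 3.2 and (5),
$$E[C_g]\le16T_g+(1+\epsilon)QV_g\le16\kappa^2U_g+(1+\epsilon)QV_g.$$
The expected cost is thus at most the optimum of (1). By Lemma 3.1, this is at most $(64\kappa^2+(1+\epsilon)Q/2)\,WCT_{OPT}$.

The stated choice of $\epsilon$ gives the ratio $Q/2+O(1+Q^{2/3})$. Finally, $Q\sim q(\ln d)$ by Fact 2.1(a). ∎

### B.2 The Online Guarantee

**Proof of Lemma 3.4.** Generate the contacts as follows. First draw the initial contact time of every worker. At each contact with a worker $i$, let the policy act, and then draw the gap $Y$ until the next contact with $i$. Given all earlier draws and decisions, $Y$ is exponential with mean $\phi_i$.

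Start a process at value 1. At a contact where $i$ receives its first task of $g$, multiply the value by $\mathbf 1\{Y\le t\}/(1-e^{-t/\phi_i})$. At other contacts, leave it unchanged. This is a non-negative martingale that changes at most $m$ times. By Fatou's lemma, its final value has mean at most 1. If $C_g\le t$, then every indicator equals 1, because each result returns at a contact after its hand-over. ∎

**Proof of Theorem 3.5.** Consider a fixed schedule whose tasks are handed over at the first contacts. Worker $i\in S_g$ returns its last task $j$ of $g$ at time $P_j$ plus two independent exponentials of mean $\phi_i$, by memorylessness. These times are independent across workers. Hence $E[C_g]$ is the same as in the offline model, and the expected cost of RPS is at most the optimum of (1).

It remains to show that every policy yields a feasible solution with $U_g\le5E[C_g]$ and $V_g\le E[C_g]$.

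In each realization, let $\ell(g)$ be the least index with $\tau_{\ell(g)}\ge2C_g$, or $L$ if there is none. Define $x$ and $y$ as in the proof of Lemma 3.1. Constraints (1a), (1c)–(1e) and (1g) hold in every realization; at level $L$ this follows from the choice of $L$. Replace $x$ and $y$ by their expectations, and satisfy (1b) by taking
$$U_g=E[\tau_{\ell(g)}],\qquad V_g=\max_{j\in g}E[\phi_{\sigma(j)}].$$
The gap after the hand-over of $j$ has conditional mean $\phi_{\sigma(j)}$, so $\phi_{min}\le V_g\le E[C_g]$. Also $\tau_{\ell(g)}\le4C_g+\phi_{min}$, so $U_g\le5E[C_g]$.

Constraint (1f) holds at level $L$ because $\psi_i\le2\phi_i$. For $\ell<L$, put $t=\tau_\ell/2$, $u_i=t/\phi_i$ and $\gamma_i=1/(e^{u_i}-1)$. Then $y_{ig\ell}=\Pr[i\in S_g,\ C_g\le t]$. Since $\psi_i(s)=(2\phi_i+s)e^{-s/\phi_i}$,
$$\frac{\psi_i(\tau_\ell)}{\tau_\ell}=\frac{(1+u_i)e^{-2u_i}}{u_i}\le\frac{e^{-u_i}}{u_i}\le\gamma_i.$$
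We have $1+\gamma_i=(1-e^{-u_i})^{-1}$ and $\sum_{i\in S_g}\gamma_i\le\prod_{i\in S_g}(1+\gamma_i)$. Lemma 3.4 therefore gives $\sum_i\gamma_iy_{ig\ell}\le1$, which proves (1f). ∎

## Appendix C. Proof of Theorem 4.1

A Label Cover instance is a bipartite graph that is regular on each side, with label sets $\Sigma$ on the left and $\Sigma'$ on the right. Each edge $e$ has a map $f_e:\Sigma\to\Sigma'$. A labeling satisfies $e$ if $f_e$ maps the left label to the right label.

We use the following consequence of the PCP and parallel repetition theorems [19, 20], in the regular form of [16]. There is a constant $c_1$ such that, for every fixed $\delta\in(0,\frac12]$, it is NP-hard to distinguish

- *yes-instances*, in which some labeling satisfies all edges, from
- *no-instances*, in which every labeling satisfies at most a $\delta$ fraction of the edges,

even when all degrees and both label sets have size at most $\Delta=\delta^{-c_1}$.

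*Step 1 (construction).* Fix a small $\eta>0$ with $1/\eta$ an integer. Put
$$r=\Big\lfloor\frac{\ln d}{(\ln\ln d)^3}\Big\rfloor,\qquad h=\lceil\mu(r)+\ln r\rceil,\qquad B=\frac h{\eta^2},\qquad\delta=\frac\eta{B^2r^2}.$$
Each left vertex $g$ is a project of weight 1. For each $a\in\Sigma$, create $1/\eta$ *slow workers of type $(g,a)$*, each with EMT 1.

A *test* consists of a right vertex $v$, a sequence $e_1,\dots,e_B$ of edges at $v$ (repetitions allowed), and pairwise disjoint sets $A_1,\dots,A_B\subseteq\Sigma'$ of size at most $r$ (possibly empty). Each test has its own *fast worker*, with EMT $\eta/d$, and $B$ tasks. Its $b$-th task belongs to the left endpoint $g_b$ of $e_b$. The service time of this task is

- $0$ on slow workers of type $(g_b,a)$ with $f_{e_b}(a)\notin A_b$;
- $\eta$ on the fast worker of the test;
- $h$ on every other worker.

A project has at most $B\Delta^B(\Delta+1)^{Br}$ tasks. By Fact 2.1, $B=O(\ln r)$, so the logarithm of this number is $O(r\ln^2r)=o(\ln d)$. For large $d$, every project therefore has at most $d$ tasks. For fixed $d$, the construction takes polynomial time.

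*Step 2 (yes-instances).* Take a labeling that satisfies every edge, and let $a_g$ be the label of $g$. In a test at $v$, all the values $f_{e_b}(a_{g_b})$ equal the label of $v$. This label lies in at most one set $A_b$. Send that task, if it exists, to the fast worker. Send all remaining tasks of each project $g$ to one slow worker of type $(g,a_g)$, where they have service time 0.

A project uses at most $d$ fast workers, and each fast worker has at most one task. Hence
$$E[C_g]\le2+\eta+d\cdot\frac{2\eta}d=2+3\eta.\tag{6}$$
An online policy can use the first worker of type $(g,a_g)$ that it meets. That meeting takes expected time $\eta$, so this policy has
$$E[C_g]\le1+4\eta.\tag{7}$$

*Step 3 (no-instances).* Given any schedule, call a project *cheap* if its team has at most $r$ slow workers and all its tasks have $P_j<h$. We claim that the fraction $\nu$ of cheap projects is at most $2\eta$.

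A cheap project $g$ uses only slow workers of types $(g,a)$. Let $\mathcal L_g$ be the set of their labels, and let $\mathcal L_g=\emptyset$ for other projects. For an edge $e$ at $g$, put $F_e=f_e(\mathcal L_g)$.

Choose a uniform right vertex and two independent uniform edges $e,e'$ at it. Then
$$\Pr[F_e\cap F_{e'}\ne\emptyset]\le r^2\delta.\tag{8}$$
To see this, give each $g$ a uniform label from $\mathcal L_g$. Independently, let each right vertex choose a uniform incident edge $e'$ and a uniform label from $F_{e'}$. Use an arbitrary label when the set is empty. The expected fraction of satisfied edges is at least the left side of (8) divided by $r^2$, and it is at most $\delta$.

Now choose a uniform right vertex and $B$ independent uniform edges $e_1,\dots,e_B$ at it. By regularity, the expected number of indices $b$ with $g_b$ cheap is $\nu B$. By (8), the sets $F_{e_b}$ are pairwise disjoint with probability at least $1-B^2r^2\delta=1-\eta$.

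In that event, the sets $A_b=F_{e_b}$ define a test. If $g_b$ is cheap, the $b$-th task of this test has service time $h$ on every slow worker in the team of $g_b$. The task must therefore be on the fast worker of the test, with $P_j<h$. At most $h/\eta=\eta B$ tasks can satisfy this. Hence $\nu B\le\eta B+\eta B$, as claimed.

*Step 4 (part (a)).* A project that is not cheap has $E[C_g]\ge\mu(r)$. The optimal cost per project is thus at most $2+3\eta$ in a yes-instance and at least $(1-2\eta)\mu(r)$ in a no-instance. By Fact 2.1, $\mu(r)\sim q(\ln d)$. Taking $\eta$ small and then $d$ large proves NP-hardness.

Suppose that a randomized algorithm has expected ratio at most $(1-3\eta)\mu(r)/(2+3\eta)$. On a yes-instance, (6) gives $E[\nu]\ge3\eta$, so $\nu>2\eta$ with probability at least $\eta$. On a no-instance this never happens. Since $\nu$ can be computed from the schedule, NP = RP.

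*Step 5 (part (b)).* Put $t=(1-\eta)\ln r<h$, and consider any policy on a no-instance. Every realization yields an assignment and a processing order with $P_j\le C_g$ for $j\in g$, so Step 3 applies to it.

A project with $C_g\le t$ is cheap or has more than $r$ slow workers. By Lemma 3.4, the probability that a given project has more than $r$ slow workers and $C_g\le t$ is at most
$$(1-\exp(-t))^r\le\exp(-r^\eta)\le\eta$$
for large $d$. The expected fraction of projects finished by time $t$ is therefore at most $3\eta$. Hence the cost per project is at least $(1-3\eta)t$. Since $\ln r\sim\ln\ln d$, comparison with (7) proves NP-hardness.

Finally, suppose that a polynomial-time policy has ratio at most $(1-4\eta)t/(1+4\eta)$. On a yes-instance, Markov's inequality shows that it finishes an expected fraction of at least $4\eta$ of the projects by time $t$. The expected number of contacts before $t$ is polynomial. A constant number of simulations therefore distinguishes the two cases with bounded error. This gives NP ⊆ BPP, which implies NP = RP. ∎

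## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** There are at most $m^k$ sets $H$. Consider the chosen one, and let $S$ be the resulting team. With $\epsilon=1$, we have $T\le16U_H$.

Lemma 2.2 gives $D(H)\le2t_H$, and (5) gives $D(S\setminus H)\le2T+Q\varphi_H$. By Lemma 3.2(i), the expected completion time is at most
$$14T+D(H)+D(S\setminus H)\le2t_H+256U_H+Q\varphi_H.$$

Let $C^*$ be the optimal expected completion time. Let $H^*$ consist of the $k$ members of an optimal team with the largest EMTs, or of the whole team if it has fewer than $k$ members. The restricted instance for $H^*$ contains that team, so Lemma 3.1 gives $U_{H^*}\le4C^*$. Lemma 2.2 gives $t_{H^*}\le4D(H^*)\le4C^*$. Finally, $\varphi_{H^*}\mu(k)\le D(H^*)\le C^*$.

The minimum in Step 2 is therefore at most $(1032+Q/\mu(k))\,C^*$. ∎

**Proof of Theorem 5.2.** We construct a set cover gap of the kind obtained in [11, 12], for fixed $k$ and with an explicit bound on the number of tasks.

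*Step 1 (workers).* Take a 3-CNF formula with $M$ clauses, where $M$ is large. Split it into $k$ blocks of at most $\lceil M/k\rceil$ clauses. For each block $a$ and each assignment $\omega$ of its variables that satisfies it, create a worker $(a,\omega)$ with EMT 1. We may assume that each block has such an assignment. There are at most $k\,2^{3\lceil M/k\rceil}$ workers.

For $b\ne a$, let $\omega[b]<2^{3M}$ be the integer whose binary digits are the values of $\omega$ on the variables shared by blocks $a$ and $b$, in a fixed order. For a prime $\rho$, a *fingerprint* is a tuple $(a,(z_{ab})_{b\ne a})$, where the $z_{ab}$ are residues modulo $\rho$. The fingerprint of worker $(a,\omega)$ has $z_{ab}=\omega[b]\bmod\rho$. We say that $k$ fingerprints, one for each block, *agree* if $z_{ab}=z_{ba}$ for all $a\ne b$.

*Step 2 (tasks).* Put $r=\lfloor M/\ln^2M\rfloor$. Create a task $(\rho,A)$ for every prime $\rho\le M^4$ and every set $A$ of at most $r$ fingerprints modulo $\rho$ that contains no $k$ agreeing fingerprints. Its service time is $M$ on workers whose fingerprint is in $A$, and $0$ on all others.

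The number of tasks tends to infinity with $M$ and satisfies
$$n\le M^4(kM^{4k}+1)^r=2^{o(M)}.$$
Both $N$ and the construction time are at most $2^{3M/k+o(M)}$.

Call a schedule *small* if it uses at most $r$ workers and only service times 0. Any other schedule costs at least $\mu(r)$, because $\mu(r)\le2r\le M$.

*Step 3 (the gap).* Suppose that the formula is satisfiable. The $k$ restrictions of a satisfying assignment have agreeing fingerprints for every prime. For each task $(\rho,A)$, one of these fingerprints therefore lies outside $A$. These $k$ workers can serve all tasks in time 0, so the optimum is at most $\mu(k)$.

Suppose that the formula is unsatisfiable, and take any set $S$ of at most $r$ workers. Consider the nonzero differences $\omega[b]-\omega'[a]$ over workers $(a,\omega),(b,\omega')\in S$ with $a\ne b$. There are at most $r^2$ of them, and each has at most $3M$ prime divisors. For large $M$, some prime $\rho\le M^4$ divides none of them.

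Let $A$ be the set of fingerprints of $S$ modulo $\rho$. If $k$ of them agreed, the corresponding assignments would coincide on all shared variables and would satisfy the formula. So $(\rho,A)$ is a task, and it has service time $M$ on every worker of $S$. Hence no small schedule exists.

*Step 4 (conclusion).* Run the assumed algorithm. For a satisfiable formula and large $M$, Fact 2.1 bounds its expected cost by
$$(1-\epsilon)q(\ln n)\le(1-\epsilon)q(M)\le(1-\epsilon/2)\mu(r).$$
It therefore returns a small schedule with probability at least $\epsilon/2$. A constant number of truncated runs decides satisfiability with bounded error in time $2^{(3c_0+3/k)M+o(M)}$. This contradicts randomized ETH when $3c_0+3/k_0<s$. ∎

## Appendix E. Proof of Theorem 6.1

Integrating the tail gives
$$\psi_i(t)=\Theta\big(\phi_i(1+t/\phi_i)^{1-\alpha}\big),\qquad\mu(r)=\Theta(r^{1/\alpha}).$$

Minimize $\sum_gw_g(U_g+V_g)$ subject to (1a)–(1g), and round with $\epsilon=1$. Put $t=\max\{T_g,2V_g\}$ and $\lambda=K^{1/\alpha}$. Every $i\in S_g$ has $\phi_i\le t$, so $\psi_i(\lambda t)=O(\lambda^{1-\alpha})\,\psi_i(t)$. Lemmas 2.2 and 3.2 give
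$$D(S_g)\le\lambda t+O(\lambda^{1-\alpha}KT_g)=O(\lambda t).$$
Thus $E[C_g]=O(\lambda)(U_g+V_g)$, and Lemma 3.1 proves the upper bound.

For the lower bound, take a set cover instance with $n$ elements and $m$ sets. The elements are the tasks of one project, and the sets are workers with EMT 1. The service time is 0 if the set contains the element, and $2m$ otherwise.

A schedule that uses a positive service time costs at least $2m\ge\mu(m)$, so it can be replaced by any cover. Every other schedule has a team $S$ that is a cover, and it costs $\mu(|S|)$. By Markov's inequality, expected ratio $\gamma$ therefore yields an $O(\gamma^\alpha)$-approximate cover with probability at least $\frac12$. Approximating set cover within $\frac12\ln n$ is NP-hard [22], which proves the claim. ∎

## References

[1] C.-Y. Chen, "Approximation algorithms for scheduling unrelated crowd workers with contact delays in mobile social networks," arXiv:2603.26129, 2026.

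[2] C.-Y. Chen, "Approximation algorithms for scheduling crowdsourcing tasks in mobile social networks," arXiv:2508.04159, 2025.

[3] Zhang *et al.*, *IEEE Trans. Mobile Comput.*, 2025, as described in [1, 2].

[4] J. R. Correa, M. Skutella, and J. Verschae, "The power of preemption on unrelated machines and applications to scheduling orders," *Math. Oper. Res.*, vol. 37, 2012.

[5] A. Lindermayr, Z. Liu, and N. Megow, "Polytope scheduling with groups: Unified models and optimal guarantees," arXiv:2501.17682, 2025.

[6] S. Khuller, J. Li, and B. Saha, "Energy efficient scheduling via partial shutdown," in *Proc. SODA*, 2010.

[7] S. Deng, J. Li, and Y. Rabani, "Generalized unrelated machine scheduling problem," in *Proc. SODA*, 2023.

[8] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM J. Comput.*, vol. 30, 2000.

[9] A. Gupta, A. Kumar, V. Nagarajan, and X. Shen, "Stochastic load balancing on unrelated machines," arXiv:1904.07271, 2019.

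[10] C. Crutchfield, Z. Dzunic, J. T. Fineman, D. R. Karger, and J. Scott, "Improved approximations for multiprocessor scheduling under uncertainty," arXiv:0802.2418, 2008.

[11] V. Guruswami and X. Ren, "Almost optimal FPT inapproximability for k-SetCover," arXiv:2609.19685, 2026.

[12] B. Lin and X. Zheng, "Near-logarithmic inapproximability of parameterized set cover," arXiv:2609.19623, 2026.

[13] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

[14] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[15] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan, "A unified approach to scheduling on unrelated parallel machines," *J. ACM*, vol. 56, 2009.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

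[17] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *J. ACM*, vol. 53, 2006.

[18] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, "Scheduling to minimize average completion time: Off-line and on-line approximation algorithms," *Math. Oper. Res.*, vol. 22, 1997.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[22] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
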